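# On the Exact Stochastic Complexity in Robust and Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rissanen's formula for stochastic complexity, on which Qian and Künsch based a robust selection criterion, concerns models of fixed dimension. We prove a version that needs no dimension. For independent observations from a smooth one-parameter family and any bounded class of regression vectors, the exact model complexity equals that of the Gaussian model with the same Fisher information, up to a remainder controlled by entropy in the supremum norm. An analogous result holds for i.i.d. sampling from classes of positive densities. For classes of smoothness above 1/2 whose complexity has the usual order, the relative error tends to zero. This gives exact constants for Sobolev and monotone regression.

Two further results concern Huber's least favorable density. At every sample size and for every compact convex class, it has the smallest complexity among contaminated normal densities with median zero. Moreover, for known scale, symmetric contamination and uniformly bounded classes with negligible remainder, its nominal contamination level is the exact threshold for protection against overfitting.

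Key words and phrases: model selection, robust regression, stochastic complexity, minimax regret, least favorable distribution, Wills functional, metric entropy.

## 1 Introduction

The minimum description length principle selects the model which compresses the data best. Qian and Künsch (1996) applied it to robust regression by encoding the residuals with Huber's least favorable density. Their penalty rests on the Fisher information formula of Rissanen (1996), an expansion for a fixed number of parameters.

Their discussion leaves three questions. First, they ask for a criterion that also works when the truth is infinite dimensional, but then there is no determinant of the Fisher information to put in the penalty. Second, Huber's density is chosen for an asymptotic property in estimation, and it is not clear what distinguishes it as a code. Third, a robust criterion should not pay for a complicated model in order to fit outliers. One would like to know how many outliers the code length criterion tolerates.

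We study these questions for the exact code length. Let
$$y_i=\theta_i+r_i,\qquad i=1,\dots,n,$$
with independent errors. The scale $\sigma$ and the design weights $w(x_i)$ are regarded as fixed and are absorbed into $y_i$ and $\theta_i$. A model is a bounded set $A\subset\mathbb R^n$ of regression vectors $\theta$. If the errors have density $f$, its complexity is
$$K_f(A)=\log\int\sup_{\theta\in A}\prod_{i=1}^n f(y_i-\theta_i)\,dy. \tag{1.1}$$
By Shtarkov (1987), this is the smallest worst case excess length of a code over the best fitting member of $A$.

Let $\psi(r)=\max(-c,\min(r,c))$ and $\rho(r)=\int_0^r\psi$. With $\Phi$ and $\phi$ the standard normal distribution function and density, Huber's (1964) density is
$$f_0(r)=\frac{1-\varepsilon}{\sqrt{2\pi}}e^{-\rho(r)},\qquad \frac1{1-\varepsilon}=2\Phi(c)-1+\frac{2\phi(c)}c .$$
Its Fisher information is
$$I_0=(1-\varepsilon)(2\Phi(c)-1)=(1-\varepsilon)E_\Phi\psi^2+\varepsilon c^2. \tag{1.2}$$
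Up to a constant common to all models, the exact robust stochastic complexity is
$$SC(y|A)=\inf_{\theta\in A}\sum_{i=1}^n\rho(y_i-\theta_i)+K_{f_0}(A). \tag{1.3}$$

For normal errors, Mourtada (2023) identified (1.1) for convex $A$ with the logarithm of the Wills functional, and determined its order for all $A$. For other models, entropy bounds were given by Opper and Haussler (1999), Cesa-Bianchi and Lugosi (2001), Bilodeau, Foster and Roy (2020), and Jia, Polyanskiy and Rakhlin (2025). These are accurate at best up to constant or logarithmic factors. Precise expansions are available for parametric classes, most recently in Drmota, Jacquet and Szpankowski (2026).

Our main result reduces the non-Gaussian problem to the Gaussian one, including the leading constant. It resembles the equivalence theorems of Nussbaum (1996) and Grama and Nussbaum (1998). It does not follow from them, because the integral in (1.1) is exponentially large and is not controlled by closeness in total variation.

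Section 2 introduces the two quantities in which the results are expressed. Section 3 states the approximation theorems. Sections 4 and 5 answer the second and third questions. Section 6 contains examples, and the proofs of the theorems are collected in the appendix.

## 2 Two Measures of the Size of a Model

### 2.1 Gaussian Complexity

Write $G(A)=K_\phi(A)$. With $Z$ standard normal and $\|\cdot\|$ the Euclidean norm,
$$G(A)=\log E\sup_{\theta\in A}\exp\{\langle\theta,Z\rangle-\|\theta\|^2/2\}.$$
This is nonnegative, translation invariant, additive over orthogonal products and independent of the ambient dimension. For a subset of a Hilbert space, $G$ is the supremum over finite subsets.

We use two results of Mourtada (2023, Theorems 1.1 and 1.2 of the first arXiv version). If $A$ is compact and convex with intrinsic volumes $V_j(A)$, then
$$G(A)=\log\sum_{j=0}^n(2\pi)^{-j/2}V_j(A). \tag{2.1}$$
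If some map from $A$ to $B$ decreases no distance, then
$$G(A)\le G(B). \tag{2.2}$$

### 2.2 An Entropy Integral

For a metric space $A$, let $H(t)$ be the logarithm of the least number of sets of diameter at most $t$ that cover $A$. Put
$$J(A)=\Big(\int_0^1\sqrt{H(t)/t}\,dt\Big)^2 .$$
For $A\subset\mathbb R^n$, $H$ and $J$ always refer to the norm $\max_i|\theta_i|$. Clearly $J$ increases with $A$, and
$$H(\delta)\le J(A)/(4\delta),\qquad 0<\delta\le1. \tag{2.3}$$

## 3 Gaussian Approximation of the Model Complexity

The first theorem is not restricted to location models. Let $f_t$, for $t$ in an interval $\Theta$, be positive densities with respect to some measure. For $A\subset\Theta^n$, define $K(A)$ as in (1.1) with $f_{\theta_i}(y_i)$ in place of $f(y_i-\theta_i)$.

**Theorem 3.1** *Suppose there are positive constants $I,a,b$ such that:*

(A.1). *$\log f_t(y)$ has a derivative $s_t(y)$ in $t$, and $E_ts_t^2=I$ for all $t\in\Theta$.*

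(A.2). *For each $t\in\Theta$ there is a function $B_t(y)$ with $E_te^{aB_t}\le b$ such that $|s_u|\le B_t$ and $|s_u-s_t|\le B_t|u-t|$ whenever $u\in\Theta$, $|u-t|\le a$.*

*Then there is $C=C(I,a,b)$ such that for every $n$ and every bounded $A\subset\Theta^n$,*
$$\big|K(A)-G(\sqrt I A)\big|\le C\Big\{\sqrt{J(A)\,G(\sqrt IA)}+J(A)\Big\}. \tag{3.1}$$

The conditions hold for Huber's location model with $I=I_0$, and for logistic and Student errors. Constant information can be arranged by reparametrizing. Thus they also hold, with $I=1$, for binary responses with mean $\sin^2(t/2)$ and Poisson responses with mean $t^2/4$, on compact subintervals of $(0,\pi)$ and $(0,\infty)$ respectively. No convexity of $A$ and no condition on the design is required.

The second theorem treats i.i.d. observations, as would be needed to encode the error density itself. Let $\mathcal P$ be a class of positive probability densities, totally bounded in the metric $d(p,q)=\sup|\log(p/q)|$, with entropy $H(t)$. Put
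$$K_n=\log\int\sup_{p\in\mathcal P}\prod_{i=1}^np(y_i)\,dy,\qquad G_n=G\big(\{2\sqrt{np}:p\in\mathcal P\}\big),$$
where the last set is taken in $L^2$. Since it may be infinite dimensional, we truncate the entropy integral:
$$J_n=\inf_{0<\tau\le1}\Big\{\Big(\int_0^1\sqrt{H(t\vee\tau)/t}\,dt\Big)^2+n\tau+\sqrt n\int_0^\tau\sqrt{H(t)}\,dt\Big\}.$$

**Theorem 3.2** *If $J_n<\infty$, then with an absolute constant $C$,*
$$|K_n-G_n|\le C\{\sqrt{J_nG_n}+J_n+1\}.$$

For a smooth parametric family, $p\mapsto2\sqrt p$ carries the Fisher metric to the metric of $L^2$. So both theorems say that the complexity is determined by the Fisher geometry of the class, as in Rissanen's formula. The volume of the class is replaced by the functional $G$.

**Corollary 3.1** *In either theorem, suppose $H(t)\le C_1t^{-1/s}$ for $t\le1$, uniformly in $n$, with $s>1/2$. Suppose also that the Gaussian complexity is at least $c_1n^{1/(2s+1)}$ with $c_1>0$. Then the ratio of the exact to the Gaussian complexity tends to one.*

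Indeed, take $\tau=n^{-s}$. In $\mathbb R^n$ we have $H(t)\le H(\tau)+n\log(2\tau/t)$ for $t<\tau$. Hence $J(A)$ and $J_n$ are $O(n^{1-s}+\log^2n)$. This is $o(n^{1/(2s+1)})$ when $s>1/2$.

The term $J(A)$ in (3.1) cannot be replaced by one of smaller order, and the corollary fails for $0<s\le1/2$. To see this, take $A=[0,\tau]^n$ with $\tau=n^{-s}$. The entropy bound holds and $J(A)=O(n\tau)$, while
$$K_{f_0}(A)=n\log(1+\tau f_0(0)),\qquad G(\sqrt{I_0}A)=n\log\big(1+\tau\sqrt{I_0/2\pi}\big).$$
Both are of order $n^{1-s}$. For $c=1.345$ their ratio tends to about $1.07$.

## 4 The Choice of the Error Density

Huber (1964) showed that $f_0$ minimizes the Fisher information over the gross error neighborhood. Theorem 3.1 therefore suggests that it approximately minimizes the complexity. For convex classes this is true exactly.

**Theorem 4.1** *Let $f$ be a Borel density with $f\ge(1-\varepsilon)\phi$ and median zero. Then for every $n$ and every compact convex $A\subset\mathbb R^n$,*
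$$K_f(A)\ge K_{f_0}(A).$$

The density $f$ need not be symmetric, unimodal or smooth. The neighborhood contains Huber's densities with larger $c$, and also $(1-\varepsilon)\phi((1-\varepsilon)r)$. This gives the following.

**Corollary 4.1** *For compact convex $A$, $K_{f_0}(A)$ is nondecreasing in $c$, and $K_{f_0}(A)\le G((1-\varepsilon)A)$.*

Qian and Künsch noticed that robustification lowers their approximate penalty, and remarked that this could be found controversial. For convex classes it is a property of the exact penalty at every sample size.

## 5 How Much Contamination the Criterion Tolerates

The data are now generated by $y=\theta^0+r$, where the independent errors need not follow $f_0$. Instead,
$$r_i\sim(1-\varepsilon')N(0,\sigma_i^2)+\varepsilon'\nu_i,\qquad \sigma_i\le1,\quad \nu_i\text{ symmetric about }0. \tag{5.1}$$
Allowing $\sigma_i<1$ covers observations that have been weighted down. No moments of $\nu_i$ are assumed.

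**Theorem 5.1** *Assume (5.1) with $\varepsilon'<\varepsilon$, and let $D>0$. There are $\kappa>0$ and $C$, depending only on $c,\varepsilon',D$, with the following property. If $\max_i|\theta_i-\theta_i^0|\le D$ on $A$ and $x>0$, then with probability at least $1-2e^{-x}$, for all $\theta\in A$,*
$$\sum_{i=1}^n\{\rho(r_i)-\rho(y_i-\theta_i)\}+\kappa\|\theta-\theta^0\|^2\le(1-\kappa)K_{f_0}(A)+C\{J(A)+x\}.$$

Call a sequence of classes *regular* if it satisfies this boundedness condition with a fixed $D$, and if $K_{f_0}(A)\to\infty$ and $J(A)=o(K_{f_0}(A))$. By Theorem 5.1, when $\varepsilon'<\varepsilon$ the criterion (1.3) prefers $\{\theta^0\}$ to any regular sequence with probability tending to one. The level $\varepsilon$ cannot be raised.

**Theorem 5.2** *Assume (5.1) with $\varepsilon'>\varepsilon$, $\sigma_i=1$ and $\nu_i=\nu$ concentrated on $\{|r|\ge c\}$. Then there is a regular sequence of one-way layouts with bounded group means for which, when $\theta^0=0$,*
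$$P\{SC(y|A)<SC(y|\{0\})\}\to1.$$

For $c=1.345$ the threshold is about $5.8\%$. We make no claim at $\varepsilon'=\varepsilon$.

That description length can overfit under misspecification is known from Grünwald and Langford (2007). Grünwald and Mehta (2019) relate excess risk to generalized Shtarkov integrals. Vallinayagam, Pensia and Jog (2026) show that robust tests of two hypotheses can fail when the contamination is underestimated. The point here is the exact threshold for the unmodified criterion (1.3).

**Corollary 5.1** *Let finitely many compact classes $A_\alpha$ satisfy the assumptions of Theorem 5.1. Suppose that $\sum_\alpha e^{-L_\alpha}\le1$ and $C\{J(A_\alpha)+L_\alpha\}\le\kappa K_{f_0}(A_\alpha)/2$ for all $\alpha$. Let $\hat\alpha$ minimize (1.3), with fitted vector $\hat\theta$. Then with probability at least $1-3e^{-x}$,*
$$\kappa\|\hat\theta-\theta^0\|^2+\frac\kappa2K_{f_0}(A_{\hat\alpha})\le\min_\alpha\min_{\theta\in A_\alpha}\{\|\theta-\theta^0\|^2+K_{f_0}(A_\alpha)\}+(C+c^2)x.$$

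None of the candidate classes has to contain $\theta^0$.

## 6 Examples

In this section the observations follow any family satisfying (A.1) and (A.2), and $A\subset\Theta^n$.

**Linear models.** Let $A=\{WX\beta/\sigma:\beta\in B\}$, where $W$ is the diagonal weight matrix and $B\subset\mathbb R^p$ is compact and convex. The term $j=p$ of the sum (2.1) for $\sqrt IA$ has logarithm
$$\frac p2\log\frac I{2\pi}+\frac12\log|X^tW^2X|+\log\frac{\operatorname{vol}(B)}{\sigma^p}.$$
This is Rissanen's formula, and it contains the information and determinant terms of Qian and Künsch. The terms $j<p$ matter under collinearity or small signal-to-noise ratios.

If $A$ has diameter $D$ in the supremum norm, then $H(t)\le p\log(1+4D/t)$, and $H(t)=0$ for $t\ge D$. So $J(A)=O(p\log(1+D))$ for every design and every $p$. For fixed $p$ the remainder in (3.1) is larger than Rissanen's $o(1)$. The gain lies in its uniformity.

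**Sobolev classes.** Let $\theta_i=\sqrt2\sum_{j=1}^{n-1}\beta_j\cos\{\pi j(i-\frac12)/n\}$ with $\sum j^{2s}\beta_j^2\le R^2$ and $s>1/2$. Then
$$K(A)\sim\Big(s+\frac12\Big)\lambda_n,\qquad \lambda_n=\Big\{\frac{\pi}{2s\sin(\pi/2s)}\Big\}^{2s/(2s+1)}(nIR^2)^{1/(2s+1)}. \tag{6.1}$$
Here $H(t)=O(t^{-1/s})$ by Birman and Solomyak (1967), so by Corollary 3.1 it suffices to evaluate $G$.

The set $\sqrt IA$ is the ellipsoid $\{q\le1\}$, where $q(u)=\sum u_j^2/a_j^2$ and $a_j^2=nIR^2j^{-2s}$. For $\lambda>0$,
$$\int\sup_u e^{-\lambda q(u)/2}\prod_j\phi(y_j-u_j)\,dy=\prod_j(1+a_j^2/\lambda)^{1/2}=:Z_\lambda.$$
Hence $G\le\lambda/2+\log Z_\lambda$. Since $\int_0^\infty\log(1+x^{-2s})dx=\pi/\sin(\pi/2s)$, the choice $\lambda=\lambda_n$ gives the upper bound in (6.1).

Conversely, $e^G\ge Z_\lambda E[e^{\lambda q(\hat u)/2};\,q(\hat u)\le1]$, where $\hat u$ is the maximizer and $y$ follows the normalized integrand. Under this law $q(\hat u)$ has mean $\lambda^{-1}\sum a_j^2/(a_j^2+\lambda)$, and variance at most $2/\lambda$ times the mean. For $\lambda=(1+\eta)\lambda_n$ it therefore tends in probability to $(1+\eta)^{-1-1/2s}<1$. Letting $\eta\downarrow0$ gives the lower bound.

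**Monotone regression.** For $A=\{t_0\le\theta_1\le\dots\le\theta_n\le t_0+R\}$,
$$K(A)\sim\tfrac32(nIR^2)^{1/3}. \tag{6.2}$$
Rounding to $m=\lceil R/t\rceil$ levels gives $H(t)\le\log\binom{n+m}{n}$, so $J(A)=O(\log^3n)$. Again only $G$ is needed. By Gao and Vitale (2001),
$$V_k(A)=\frac{R^k}{k!}\sum_{l_j\ge1,\ l_1+\dots+l_k\le n}(l_1\cdots l_k)^{-1/2}.$$
The sum is at most the Dirichlet integral $(\pi n)^{k/2}/\Gamma(k/2+1)$. It is at least the integral of $\prod(1+x_j)^{-1/2}$ over $\{x_j>0,\sum x_j\le n-k\}$.

For $k=o(n)$ these bounds differ by a factor $e^{o(k)}$. This follows from Jensen's inequality, since $E\log(1+1/x_1)\to0$ when $x_1/(n-k)$ is $\mathrm{Beta}(\frac12,\frac{k+1}2)$. By Stirling's formula, the largest term in (2.1) has logarithm asymptotic to $3k/2$ with $k\sim(nIR^2)^{1/3}$. This proves (6.2).

## 7 Conclusion

Whenever the entropy integral is negligible, the exact model complexity of a smooth non-Gaussian model can be computed to first order in the Gaussian model with the same Fisher information. This supplies the penalty of the robust code length criterion for infinite dimensional classes. Huber's density is exactly least complex for convex classes and contamination with median zero. For regular classes and symmetric contamination, its nominal level marks where overfitting can begin. We have kept the scale fixed throughout, and the effect of estimating it remains to be studied.

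## Appendix: Proofs

We begin with the behavior of $G$ under dilation, a topic also treated in Section 5.3 of Mourtada (2023).

**Lemma A.1** *$G(\lambda A)\le\lambda^2G(A)$ for $\lambda\ge1$.*

Proof: We may take $A\subset\mathbb R^n$ finite. Let $D(y)$ be the Euclidean distance from $y$ to $A$, and put
$$g(t)=G(\sqrt tA)=\frac n2\log\frac t{2\pi}+\log\int e^{-tD^2/2}dy.$$
Under the density proportional to $e^{-tD^2/2}$ we have $tg'(t)=(n-tED^2)/2$, which is nonnegative by (2.2). As $\|\nabla D\|\le1$, the trace of the Fisher information of this density is at most $t^2ED^2\le tn$.

Stam's (1959) inequality says that the entropy $h$ and this trace $\mathcal I$ satisfy $e^{2h/n}\mathcal I\ge2\pi en$. Thus $h\ge\frac n2\log(2\pi e/t)$, and
$$g(t)=h+\frac n2\log\frac t{2\pi}-\frac t2ED^2\ge tg'(t).$$
So $g(t)/t$ is nonincreasing. $\square$

The next lemma is the main step. Replacing one summand at a time in a smoothed maximum is Lindeberg's method, as used by Chatterjee (2006). Nested norms with increasing exponents occur in Ruelle's (1987) cascades. Here the exponents are matched to the entropy, so that each replacement is an exact inequality and no error accumulates.

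Write $\Delta g=g(\theta)-g(\theta')$.

**Lemma A.2** *Let $(A,d)$ be a finite metric space of diameter at most $\delta\le1$. Let $\ell_i,\ell_i'$, for finitely many $i$, be independent random functions on $A$. Suppose there are functions $0\le d_i\le d$ on $A\times A$ and random variables $B_i,B_i'$ with*
$$|\ell_i|\le\delta B_i,\quad|\Delta\ell_i|\le B_id_i,\qquad|\ell_i'|\le\delta B_i',\quad|\Delta\ell_i'|\le B_i'd_i,$$
*and that*
$$e_i=E[B_i^2(e^{7\delta B_i}-1)]+E[B_i'^2(e^{7\delta B_i'}-1)]<\infty .$$
*If for all $i,\theta,\theta'$*
$$Ee^{\ell_i(\theta)}\le Ee^{\ell_i'(\theta)},\qquad E(\Delta\ell_i)^2+e_id_i^2\le E(\Delta\ell_i')^2, \tag{a.1}$$
*then*
$$\log E\max_Ae^{\sum\ell_i}\le\log E\max_Ae^{\sum\ell_i'}+4J(A)/\delta .$$

Proof: The case of one point is trivial, so let $|A|\ge2$.

*A norm close to the maximum.* Put $\delta_k=2^{-k}\delta$ and $H_k=H(\delta_k)$. Choose $m$ with $\delta_m$ below the smallest distance in $A$. By successive intersection we obtain nested partitions $\mathcal U_0=\{A\},\mathcal U_1,\dots,\mathcal U_m$ with these properties: the cells of $\mathcal U_k$ have diameter at most $\delta_k$, each cell of $\mathcal U_{k-1}$ contains at most $e^{H_k}$ of them, and $\mathcal U_m$ consists of single points.

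Let $S=\sum_{k=1}^m\sqrt{\delta_kH_k}>0$. Integrating $\sqrt{H(t)/t}$ over the intervals $[\delta_k/2,\delta_k]$ shows that $S\le2\sqrt{J(A)}$. Define
$$q_0=1,\qquad q_k=1+\frac\delta S\sqrt{H_k/\delta_k}.$$
These numbers are nondecreasing, and
$$\sum_{k=1}^mq_k\delta_{k-1}\le4\delta,\qquad\sum_{k=1}^m\frac{H_k}{q_k}\le\frac{S^2}\delta\le\frac{4J(A)}\delta. \tag{a.2}$$

For a positive function $z$ on $A$, put $N_{\{\theta\}}(z)=z(\theta)$, and for $U\in\mathcal U_{k-1}$ put
$$N_U(z)=\Big(\sum_{U'\in\mathcal U_k,\ U'\subset U}N_{U'}(z)^{q_k}\Big)^{1/q_k}.$$
With $N=N_A$, (a.2) gives
$$\max z\le N(z)\le e^{4J(A)/\delta}\max z. \tag{a.3}$$

*Derivatives of the norm.* Define a probability $\pi$ on $A$, depending on $z$, by descending from $U\in\mathcal U_{k-1}$ to $U'\in\mathcal U_k$ with probability $(N_{U'}(z)/N_U(z))^{q_k}$. For a function $v$ on $A$ let $v_k=E_\pi(v|\mathcal U_k)$ and $R_k=E_\pi(v-v_k)^2$.

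By induction from the single points, the derivative of $\log N_U(ze^{tv})$ at $t=0$ is $E_\pi(v|U)$. Hence the derivative of $\log\pi$ is $\sum_kq_k(v_k-v_{k-1})$. The second derivative of $\log N(ze^{tv})$ is therefore
$$\sum_{k=1}^mq_k(R_{k-1}-R_k)=\operatorname{var}_\pi(v)+Q_\pi(v),\qquad Q_\pi(v):=\sum_{k=1}^m(q_k-q_{k-1})R_{k-1}. \tag{a.4}$$

We use two descriptions of $R_k$. It is the minimum of $E_\pi(v-g)^2$ over functions $g$ constant on the cells of $\mathcal U_k$. It also equals
$$\sum_{U\in\mathcal U_k}\frac1{2\pi(U)}\sum_{\theta,\theta'\in U}\pi(\theta)\pi(\theta')(\Delta v)^2.$$
By the first, changing $\pi$ pointwise by factors within $e^{\pm u}$ changes $Q_\pi(v)$ by a factor within $e^{\pm u}$. By the second,
$$Q_\pi(v)=\sum_{\theta,\theta'}\omega(\theta,\theta')(\Delta v)^2 \tag{a.5}$$
with weights $\omega\ge0$ that do not depend on $v$.

*One observation.* Fix $z$ with $N(z)=1$, and write $\ell=\ell_i$, $B=B_i$. For $0\le s\le1$ let
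$$x_s=\log(1-s+se^\ell),\qquad\xi_s=\partial_sx_s,\qquad F(s)=N(ze^{x_s}),$$
and let $\pi_s$ be the probability belonging to $ze^{x_s}$. Since $\partial_s\xi_s=-\xi_s^2$, (a.4) gives
$$F''/F=(E_{\pi_s}\xi_s)^2+\operatorname{var}_{\pi_s}(\xi_s)+Q_{\pi_s}(\xi_s)-E_{\pi_s}\xi_s^2=Q_{\pi_s}(\xi_s).$$
Also $F(0)+F'(0)=E_{\pi_0}e^\ell$. Thus
$$N(ze^\ell)=E_{\pi_0}e^\ell+\int_0^1(1-s)F(s)Q_{\pi_s}(\xi_s)\,ds .$$

Three bounds control the integrand.

1. The value $x_s$ lies between $0$ and $\ell$, so $F(s)$ lies within $e^{\pm\delta B}$.
2. The map $\ell\mapsto x_s$ is 1-Lipschitz, so $x_s$ oscillates by at most $B\delta_{k-1}$ on a cell of $\mathcal U_{k-1}$. The ratio $N_U(ze^{x_s})/N_U(z)$ lies between the extremes of $e^{x_s}$ on $U$. Hence the $k$-th descent probabilities change by factors within $e^{\pm q_kB\delta_{k-1}}$. By (a.2), $\pi_s/\pi_0$ lies within $e^{\pm4\delta B}$.
3. The derivative of $\xi_s$ with respect to $\ell$ is $e^{\ell-2x_s}$, which lies within $e^{\pm\delta B}$. So $(\Delta\xi_s)^2$ equals $(\Delta\ell)^2$ up to a factor within $e^{\pm2\delta B}$.

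Together they give
$$\tfrac12e^{-7\delta B}Q_{\pi_0}(\ell)\le N(ze^\ell)-E_{\pi_0}e^\ell\le\tfrac12e^{7\delta B}Q_{\pi_0}(\ell).$$
The same holds for $\ell_i'$, with the same nonrandom $\pi_0$. Take expectations, using the upper bound for $\ell_i$ and the lower bound for $\ell_i'$. By (a.5), (a.1) and $1-e^{-u}\le e^u-1$,
$$EN(ze^{\ell_i})\le EN(ze^{\ell_i'}).$$

By homogeneity this holds for every positive $z$. Conditioning on the other summands, we replace the $\ell_i$ one at a time and obtain $EN(e^{\sum\ell_i})\le EN(e^{\sum\ell_i'})$. Now apply (a.3). $\square$

**Proof of Theorem 3.1:** By continuity and monotone convergence we may take $A$ finite. Constants depend only on $I,a,b$.

Suppose first that $A$ has diameter at most $\delta$, with $\delta$ small, and fix $\theta^*\in A$. Let $Y_i$ have density $f_{\theta_i^*}$, and put
$$\ell_i(\theta)=\log\{f_{\theta_i}(Y_i)/f_{\theta_i^*}(Y_i)\},\qquad d_i=|\theta_i-\theta_i'|.$$
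Then $Ee^{\ell_i}=1$ and $K(A)=\log E\max_Ae^{\sum\ell_i}$. By the mean value theorem and (A.2), the pointwise bounds of Lemma A.2 hold with $B_i=B_{\theta_i^*}(Y_i)$, and
$$|\Delta\ell_i-s_{\theta_i^*}(Y_i)(\theta_i-\theta_i')|\le\delta B_id_i.$$
Hence
$$E(\Delta\ell_i)^2=(I+O(\delta))d_i^2,\qquad E[B_i^2(e^{7\delta B_i}-1)]=O(\delta).$$

The same statements hold for the family $N(\gamma\sqrt I\,t,1)$, with $\gamma^2I$ in place of $I$, uniformly in $\gamma\in[\frac12,2]$. So there are $M$ and $\delta_0\le\min(1,1/(2M))$ such that for $\delta\le\delta_0$, condition (a.1) holds in one direction with $\gamma=1+M\delta$ and in the other with $\gamma=1-M\delta$. Lemmas A.2 and A.1 give
$$(1-M\delta)^2G(\sqrt IA)-\frac{4J(A)}\delta\le K(A)\le(1+M\delta)^2G(\sqrt IA)+\frac{4J(A)}\delta. \tag{a.6}$$

A general $A$ is the union of $e^{H(\delta)}$ sets $A_j$ of diameter at most $\delta$, and
$$\max_jK(A_j)\le K(A)\le\max_jK(A_j)+H(\delta). \tag{a.7}$$
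The same is true of $G$. By (2.3), the bounds (a.6) hold for $A$ with $5$ in place of $4$. Thus
$$|K(A)-G(\sqrt IA)|\le3M\delta\,G(\sqrt IA)+5J(A)/\delta .$$
If $A$ is a single point there is nothing to prove. Otherwise take $\delta=\min\{\delta_0,(J(A)/G(\sqrt IA))^{1/2}\}$. $\square$

**Proof of Theorem 3.2:** Suppose first that $\mathcal P$ is finite with diameter at most a small $\delta$, and fix $p_0\in\mathcal P$.

Grouping the observations by a finite partition increases no distance $d$. As the partition is refined, $K_n$ and $G_n$ converge to their original values. Cells can be subdivided with an independent uniform variable, which changes neither quantity. So we may assume that the sample space is finite and that $np_0(i)\le1$ for every cell $i$.

*Poisson sample size.* For $0<m\le n$ let $\mu_i=mp_0(i)$, $t_i(p)=\log\{p(i)/p_0(i)\}$ and $d_i=|\Delta t_i|$. Take independent Poisson variables $N_i$ with means $\mu_i$ and standard normal variables $Z_i$. For $\gamma\in[\frac12,2]$ define
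$$\ell_i=N_it_i-\mu_i(e^{t_i}-1),\qquad\ell_i'=g_iZ_i-g_i^2/2,\qquad g_i=2\gamma\sqrt{\mu_i}(e^{t_i/2}-1).$$
Both $e^{\ell_i}$ and $e^{\ell_i'}$ have mean one. We can take $B_i=N_i+2\mu_i$ and $B_i'=4\sqrt{\mu_i}|Z_i|+16\mu_i$. Since $\mu_i\le1$, we have $e_i=O(\delta\mu_i)$ and
$$E(\Delta\ell_i)^2=\mu_i(1+O(\delta))d_i^2,\qquad E(\Delta\ell_i')^2=\gamma^2\mu_i(1+O(\delta))d_i^2 .$$
So Lemma A.2 applies in both directions with $\gamma=1\pm M\delta$, for an absolute constant $M$.

The Gaussian side is $G(\{2\gamma\sqrt{mp}\})$. The other side is $\log Ee^{K_N}$, where $N$ is Poisson with mean $m$.

*Fixed sample size.* We have $K_k\le K_{k+1}\le K_k+\delta$, because every $p$ integrates to one and $p\le e^\delta p_0$. For $m=n$, $P(N\ge n)\ge\frac12$ gives $Ee^{K_N}\ge e^{K_n}/2$. For $m=ne^{-\delta}$,
$$Ee^{K_N}\le e^{K_n}(1+Ee^{\delta(N-n)})\le2e^{K_n}.$$
Combine these with Lemma A.1, and remove the restriction on the diameter as in (a.7). For every finite $\mathcal P$ and all $\delta$ below an absolute constant,
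$$|K_n-G_n|\le C\delta G_n+5J(\mathcal P)/\delta+\log2. \tag{a.8}$$

*General classes.* Fix $\tau$, and let $J$ be the expression in braces in the definition of $J_n$. Partition $\mathcal P$ into $e^{H(\tau)}$ sets of diameter at most $\tau$, and choose one representative $\tilde p$ in each. The representatives form a class $\tilde{\mathcal P}$ with $J(\tilde{\mathcal P})\le J$. Its complexities satisfy
$$\tilde K_n\le K_n\le\tilde K_n+n\tau,\qquad\tilde G_n\le G_n.$$

It remains to bound $G_n$ from above. The logarithmic mean is at most the arithmetic mean, so $\|2\sqrt p-2\sqrt q\|\le d(p,q)$. Write $2\sqrt{np}=u+v$ with $u=2\sqrt{n\tilde p}$. Then $\|v\|\le\sqrt n\tau$. For $t\le\tau$, the set of all $v$ is covered by $e^{2H(t)}$ sets of diameter at most $\sqrt n\,t$. Dudley's entropy bound and Gaussian concentration (Boucheron, Lugosi and Massart, 2013) give
$$\log E\exp\{\lambda\sup_v\langle v,Z\rangle\}\le C\lambda\sqrt n\int_0^\tau\sqrt{H(t)}\,dt+\lambda^2n\tau^2/2,\qquad\lambda>0.$$

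The map $u+v\mapsto(\sqrt{1+\delta}\,u,\sqrt{1+1/\delta}\,v)$ decreases no distance. By (2.2), additivity over products and Lemma A.1,
$$G_n\le(1+\delta)\tilde G_n+CJ/\delta .$$
With (a.8) for $\tilde{\mathcal P}$, this yields $|K_n-G_n|\le C(\delta G_n+J/\delta+1)$. Optimize over $\delta$ and $\tau$. $\square$

**Proof of Theorem 4.1:** The argument uses monotone transport, in the spirit of Barthe (1998).

Let $F$ and $F_0$ be the distribution functions of $f$ and $f_0$, and let $T=F^{-1}\circ F_0$. Since $f$ is locally bounded below, $T$ is strictly increasing and locally Lipschitz, and $f(T)T'=f_0$ almost everywhere. On $[-c,c]$ we have $f\ge f_0$, and $F(0)=F_0(0)$. Hence $|T(r)|\le|r|$ there, and $f(T(r))\ge(1-\varepsilon)\phi(r)=f_0(r)$. Thus
$$T'\le1\quad\text{almost everywhere on }\{\psi'\neq0\}. \tag{a.9}$$

Convolve the support function of $A$ with a smooth probability density supported in the ball of radius $\eta$ about zero. Let $m$ be the gradient of the resulting convex function. Then $m(u)$ is an average of maximizers of $\langle u',\cdot\rangle$ over $A$ with $\|u'-u\|\le\eta$. So, with $\Lambda$ the Euclidean diameter of $A$,
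$$m(u)\in A,\qquad\langle u,\theta-m(u)\rangle\le\eta\Lambda\quad\text{for }\theta\in A. \tag{a.10}$$

Applying $T$ and $\psi$ coordinatewise, define
$$Y_T(r)=T(r)+m(\psi(r)),\qquad Y(r)=r+m(\psi(r)).$$
Both maps are locally Lipschitz and injective. To see this, suppose $Y_T(r)=Y_T(r')$ and take the inner product of the difference with $\psi(r)-\psi(r')$. Since $T$, $\psi$ and $m$ are monotone, this forces $\psi(r)=\psi(r')$, and then $r=r'$. The same argument applies to $Y$. Moreover $Y$ is onto, by Brouwer's theorem applied to $\theta\mapsto m(\psi(y-\theta))$ on $A$.

The matrix $M=\nabla m(\psi(r))$ is positive semidefinite. Expanding in its principal minors and using (a.9), we get almost everywhere
$$\det\nabla Y_T=\sum_{S\subset\{1,\dots,n\}}\det M_S\prod_{i\in S}\psi'(r_i)\prod_{i\notin S}T'(r_i)\ \ge\ \det\nabla Y\,\prod_{i=1}^nT'(r_i).$$
Since $m(\psi(r))\in A$, the change of variables $y=Y_T(r)$ gives
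$$e^{K_f(A)}\ge\int\prod_if(T(r_i))\det\nabla Y_T\,dr\ge\int\prod_if_0(r_i)\det\nabla Y\,dr .$$

For $y=Y(r)$, convexity of $\rho$ and (a.10) give $\sum\rho(y_i-\theta_i)\ge\sum\rho(r_i)-\eta\Lambda$ for all $\theta\in A$. As $Y$ is a bijection, the last integral is at least $\exp\{K_{f_0}(A)-\eta\Lambda\}$. Let $\eta\downarrow0$. $\square$

**Proof of Theorem 5.1:** We may take $\theta^0=0$ and $A$ finite. Put $g_i(t)=\rho(r_i)-\rho(r_i-t)$. Then $|g_i'(t)|\le c$ and $|g_i'(t)-\psi(r_i)|\le|t|$. By (1.2),
$$E\psi^2(r_i)\le v:=(1-\varepsilon')E_\Phi\psi^2+\varepsilon'c^2<I_0 .$$

The function $-Eg_i(t)$ is even and convex, vanishes at zero, and has second derivative $P(|r_i-t|<c)$ almost everywhere. For $|t|\le\delta$ this probability is at least $(1-\varepsilon')(2\Phi(c-\delta)-1)$, which exceeds $I_0$ when $\delta$ is small. Hence
$$Eg_i(t)\le-\tfrac12I_0\min(t^2,\delta^2). \tag{a.11}$$

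Choose $\gamma>1$ with $\gamma^2v<I_0$. For $0<\kappa\le\delta$ and $|t|\le\delta$ let $\ell_i(t)=\gamma\{g_i(t)+\kappa t^2\}$. Let $\ell_i'$ be defined like $g_i$, but from an independent error with density $f_0$. Then
$$Ee^{\ell_i(t)}\le1+\tfrac12(\gamma^2v-\gamma I_0+O(\delta))t^2,\qquad Ee^{\ell_i'(t)}=1,$$
$$E(\Delta\ell_i)^2\le(\gamma^2v+O(\delta))(\Delta t)^2,\qquad E(\Delta\ell_i')^2\ge(I_0-O(\delta))(\Delta t)^2 .$$
The variables $B_i,B_i'$ can be taken constant. Fix $\delta$ so small that (a.1) holds. Then fix $\delta'\le\delta/2$ and $\kappa\le\min(\delta,1-1/\gamma)$ so small that $c\delta'+\kappa D^2\le I_0\delta^2/16$.

Cover $A$ by $e^{H(\delta')}$ subsets $A_j$ of diameter at most $\delta'$, and pick $\theta^j\in A_j$. Let $S_j=\{i:|\theta_i^j|\le\delta/2\}$.

For $i\in S_j$ we have $|\theta_i|\le\delta$ on $A_j$, so Lemma A.2 applies. Adding the remaining independent factors $e^{\ell_i'}$, which have mean one, can only increase an expected maximum. Therefore
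$$\log E\max_{A_j}\exp\sum_{i\in S_j}\ell_i(\theta_i)\le K_{f_0}(A)+4J(A)/\delta .$$

For $i\notin S_j$ and $\theta\in A_j$,
$$g_i(\theta_i)+\kappa\theta_i^2\le\zeta_i:=g_i(\theta_i^j)+c\delta'+\kappa D^2 .$$
By (a.11), $E\zeta_i\le-I_0\delta^2/16$. Also $\zeta_i$ ranges over an interval of length at most $2cD$. Hoeffding's lemma gives $Ee^{\gamma_0\zeta_i}\le1$ for $\gamma_0=I_0\delta^2/(8c^2D^2)$.

Apply Markov's inequality to both groups of coordinates and sum over $j$. With probability at least $1-2e^{-x}$,
$$\max_{\theta\in A}\sum_i\{g_i(\theta_i)+\kappa\theta_i^2\}\le\frac{K_{f_0}(A)+4J(A)/\delta}\gamma+\Big(\frac1\gamma+\frac1{\gamma_0}\Big)\{H(\delta')+x\}.$$
The theorem follows from (2.3). $\square$

**Proof of Corollary 5.1:** Let $\theta^0=0$, and let $(\alpha,\theta)$ attain the minimum on the right. By $\rho''\le1$ and Hoeffding's inequality, with probability at least $1-e^{-x}$,
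$$\sum_i\{\rho(r_i-\theta_i)-\rho(r_i)\}\le c\|\theta\|\sqrt{2x}+\|\theta\|^2/2\le\|\theta\|^2+c^2x .$$
Apply Theorem 5.1 to each class $A_{\alpha'}$ with $x+L_{\alpha'}$ in place of $x$, and use $SC(y|A_{\hat\alpha})\le SC(y|A_\alpha)$. $\square$

**Proof of Theorem 5.2:** Now $v=E\psi^2(r_i)>I_0$ by (1.2). Fix $0<\tau<2\sqrt{2/\pi}(\sqrt v-\sqrt{I_0})$. Take $k$ groups of $m$ observations, with $k,m\to\infty$. Let $A$ consist of the vectors that are constant on groups with values in $[-h,h]$, where $h=\tau/\sqrt m$.

The likelihood $L(t)=\prod_{i=1}^mf_0(y_i-t)$ of one group is unimodal. So its maximum over $[-h,h]$ is $L(-h)+\int_{-h}^h(L')_+\,dt$. Integrating over $y$ and using the central limit theorem,
$$\frac{K_{f_0}(A)}k=\log\Big(1+hE_{f_0}\Big|\sum_{i=1}^m\psi(r_i)\Big|\Big)\longrightarrow\log\big(1+\tau\sqrt{2I_0/\pi}\big).$$
Also $J(A)=O(kh)=o(k)$, so the sequence is regular.

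Since $\rho''\le1$, fitting one group lowers the deviance by at least $h|\sum_{i=1}^m\psi(r_i)|-\tau^2/2$. These $k$ lower bounds are independent and have bounded variances. Their average therefore tends in probability to
$$\tau\sqrt{2v/\pi}-\tau^2/2>\tau\sqrt{2I_0/\pi}\ge\log\big(1+\tau\sqrt{2I_0/\pi}\big).$$
So with probability tending to one the decrease in deviance exceeds the penalty. $\square$
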